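# Topological thresholds in ER-perturbed random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique complex of a dense enough random geometric graph on a closed manifold $M$ has the topology of $M$. We ask how much of this topology survives an Erdős–Rényi (ER) perturbation, in which each edge is deleted with a fixed probability $p<1$ and each non-edge is inserted with probability $q$. Suppose the graph has $n$ vertices, radius tending to zero, and degree of order $D\gg\log n$.

We show that $H_k(M;\mathbb Q)$ injects into the homology of the perturbed clique complex when $q$ is below $\min\{1/D,\,n^{-1/(k+1)}\}$, and maps to zero when $q$ is above it. Here "below" means by a factor $n^{\varepsilon}$, and "above" means by a factor of order $\log n$. In the same sense, the threshold for $\pi_1(M)$ is $\min\{1/D,\,n^{-1/3}\}$. On the flat torus, with $p=0$ and $n^{1/2+\varepsilon}\le D\le n^{1-\varepsilon}$, we find the exact threshold for $\pi_1$: it is the point where an associated continuum percolation has mean cluster size $2$.

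As an application, we show that filtering by the edge clique number, with a large constant parameter, moves all these thresholds to $1/D$ and no further.

## 1 Introduction

Two families of random complexes are central to stochastic topology. The first is the clique complex of the Erdős–Rényi graph $G(n,q)$. Its $k$-th rational homology vanishes near $q=n^{-1/(k+1)}$ [11], and it becomes simply connected near $q=n^{-1/3}$ [1, 5, 10].

The second is the clique complex of a random geometric graph, which is a Vietoris–Rips complex. For a dense sample of a closed manifold $M$ and a small radius, it is homotopy equivalent to $M$ [9, 15]. This fact underlies much of topological data analysis. It tolerates small errors in the distances, but it says nothing about edges between distant points.

Parthasarathy, Sivakoff, Tian and Wang [19] introduced the ER-perturbed random geometric graph as a model for such errors. Kahle, Tian and Wang studied its cliques. They showed that the largest clique through an edge distinguishes geometric edges from shortcuts, and used this to recover the shortest-path metric [12]. They later estimated the clique number [13].

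Cliques are the simplices of the clique complex, so the next question is how they fit together. Random edges create spurious holes, but they can also fill in the true ones. We determine when this happens. Related work treats noise added to weighted networks [4], randomly distorted distances [23], and the detection of first homology without noise [6]. To our knowledge, no threshold for the loss of the topology of $M$ under ER perturbation was known in any degree.

**Our work.** Let $M$ have dimension $d$, let $r\to0$ be the radius, and suppose $D=nr^d\gg\log n$. We study a natural map $j$ from $M$ to the clique complex of the perturbed graph. Up to factors $n^{o(1)}$, it stops being injective, and becomes zero, at the following insertion probabilities (Theorems 3.1 and 3.2).

| Invariant | Threshold for $q$ |
|---|---|
| $H_k(M;\mathbb Q)$, $k\ge1$ | $\min\{1/D,\ n^{-1/(k+1)}\}$ |
| $\pi_1(M)$ | $\min\{1/D,\ n^{-1/3}\}$ |

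The term $1/D$ comes from the interaction of the two kinds of randomness. Past this point the random neighbors of one vertex form a dense sample of $M$, and that vertex cones off the whole manifold. The other terms come from the random edges alone. The main work is to show that no mixture of the two mechanisms acts earlier.

For example, take the 2-torus with $D=\log^2n$. First homology dies at $q\approx n^{-1/2}$, while the fundamental group and the fundamental class survive until $q\approx n^{-1/3}$. In between, $\mathbb Z^2$ embeds in the fundamental group of the perturbed complex, and that group has Kazhdan's property (T).

Theorem 3.3 gives the exact constant in the threshold $1/D$ for dense graphs on a flat torus without deletions. Section 4 determines the effect of the clique filter of [12].

Our survival arguments apply to any base graph of maximum degree $O(D)$. For homology we adapt the bound on strongly connected subcomplexes from [10, 18]. For $\pi_1$, earlier proofs for $G(n,q)$ show that small subcomplexes are hyperbolic and then use Gromov's local-to-global principle [1, 2, 5, 7]. Here small subcomplexes can contain arbitrary pieces of the base graph, so we work relative to the base. We borrow the Euler characteristic count and the level-set argument from [2, 5], and a closure operation in the style of Shelah and Spencer [20]. The new ingredient is a potential that accounts for geometric and random edges together. Coning off the sets of low potential removes the need to classify small complexes.

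## 2 Preliminaries

Write $X(G)$ for the clique complex of a graph $G$. An event holds *w.h.p.* if its probability tends to one as $n\to\infty$.

**ER-perturbed random geometric graph.** Let $M$ be a closed connected Riemannian manifold of dimension $d\ge1$. Let $V$ consist of $n$ independent samples from a density on $M$ that is bounded above and away from zero. The graph $G^*$ joins points of $V$ at distance at most $r$. The graph $\widehat G$ is obtained by deleting each edge with probability $p$ and inserting each non-edge with probability $q$, all independently. Put $H=\widehat G\cap G^*$ and $\widehat X=X(\widehat G)$.

**Assumption A.** The probability $p\in[0,1)$ is fixed, $r\to0$, and $D=nr^d$ satisfies $D/\log n\to\infty$.

This assumption is in force throughout. By the Chernoff bound, $G^*$ has maximum degree $O(D)$ w.h.p. We use two couplings:

- $\widehat G\subseteq G^*\cup N$, where $N\sim G(n,q)$ is independent of the positions;
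- $\widehat G\supseteq N'$, where $N'\sim G(n,\min\{q,1-p\})$.

Following [12], the *$\tau$-clique filtered graph* $\tilde G_\tau$ consists of the edges of $\widehat G$ that lie in a clique on $\tau$ vertices. Thus $\tilde G_2=\widehat G$.

**Definition 2.1 (Short and long simplices).** Fix a base graph $G$. A set of vertices is *short* if any two of them are at distance at most $2$ in $G$. Otherwise it is *long*.

For $G=G^*$, short sets have diameter at most $2r$. The Riemannian center of mass [14] therefore defines a map $\psi$ from the complex of all short sets to $M$. It fixes the vertices, sends edges to geodesics, and sends each simplex to within $2r$ of each of its vertices. Small balls in $M$ are contractible, so:

$$\text{if } Kr\to0,\ \psi \text{ is null-homotopic on every connected subcomplex with at most } K \text{ vertices.}\tag{1}$$

**Lemma 2.2 (The map $j$).** Fix $\tau\ge2$. W.h.p. there is a map $j:M\to X(H\cap\tilde G_\tau)$ with $\psi\circ j\simeq\mathrm{id}_M$. There is also a constant $C$ such that, if $q\ge C\log n/D$, then w.h.p. $j$ is null-homotopic in $X(\tilde G_\tau)$.

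*Proof.* Take a maximal $r/10$-separated set $Z\subset M$. Let $\mathcal N$ be the nerve of the open balls of radius $r/10$ about $Z$. It has bounded degree, and a partition of unity gives a map $h:M\to\mathcal N$.

Call the open ball of radius $r/20$ about $z\in Z$ the *cell* of $z$. Cells are disjoint. Points in equal or neighboring cells are within distance $r$.

Set aside one vertex $w$. W.h.p. each cell contains $\Omega(D)$ other vertices. Split them into $\tau$ red and $\tau$ blue groups of nearly equal size. Go through all red groups, and then all blue groups. From each group pick a vertex that is adjacent in $H$ to every vertex picked earlier in the same or a neighboring cell.

A candidate faces $O(1)$ conditions, on pairs not examined before. It therefore qualifies with probability $\Omega(1)$, and w.h.p. all picks succeed. If $q\ge C\log n/D$, we also require blue picks to be adjacent to $w$ in $\widehat G$. A blue candidate then qualifies with probability $\Omega(C\log n/D)$, which suffices for large $C$.

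Each edge required above lies in a clique containing the $\tau$ picks of one color from one cell, so it belongs to $\tilde G_\tau$. Let $\iota(z)$ and $\iota'(z)$ be the first red and first blue picks in the cell of $z$. These define contiguous, hence homotopic, simplicial maps $\mathcal N\to X(H\cap\tilde G_\tau)$.

Put $j=\iota\circ h$. The map $\psi\circ j$ moves every point by $O(r)$, so it is homotopic to the identity. When $q\ge C\log n/D$, the image of $\iota'$ lies in the star of $w$, so $j$ is null-homotopic in $X(\tilde G_\tau)$. ∎

**Organization of paper.** Section 3 states and proves the thresholds. There we take $\tau=2$ and regard $j$ as a map into $\widehat X$. Section 4 treats clique filtering.

## 3 Survival and destruction of topology

For $k\ge1$ put

$$q_k=\min\{1/D,\ n^{-1/(k+1)}\}.$$

Below, $\varepsilon\in(0,1)$ and $k$ are fixed, and $C$ is a sufficiently large constant.

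**Theorem 3.1 (Homology).** Suppose Assumption A holds.

1. If $q\le n^{-\varepsilon}q_k$, then w.h.p. $j_*:H_k(M;\Lambda)\to H_k(\widehat X;\Lambda)$ is injective for every abelian group $\Lambda$. If $M$ is $(k-1)$-connected, then w.h.p. $j$ also has a left homotopy inverse.
2. If $q\ge Cq_k\log n$, then w.h.p. $j_*$ is zero on $H_k(M;\mathbb Q)$.

**Theorem 3.2 (Fundamental group).** Suppose Assumption A holds.

1. If $q\le n^{-\varepsilon}q_2$, then w.h.p. $j_*:\pi_1(M)\to\pi_1(\widehat X)$ is injective.
2. If $q\ge Cq_2\log n$, then w.h.p. this homomorphism is trivial.
3. If $q\ge Cn^{-1/2}\log n$, then w.h.p. $\pi_1(\widehat X)$ has property (T).

For the third theorem, let $\omega_d$ be the volume of the unit ball. Take a Poisson process of intensity $c/\omega_d$ in $\mathbb R^d$, add the origin, and join points at distance at most $1$. Let $s_d(c)$ be the expected size of the component of the origin.

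**Theorem 3.3 (Exact threshold).** Let $M=\mathbb R^d/\mathbb Z^d$ with the uniform measure. Suppose that $p=0$, that $n^{1/2+\varepsilon}\le D\le n^{1-\varepsilon}$, and that $q=c/(\omega_dD)$ for a constant $c>0$.

1. If $s_d(c)<2$, then w.h.p. $j$ has a left homotopy inverse.
2. If $s_d(c)>2$, then w.h.p. $j_*$ is trivial on $\pi_1(M)$.

**Remark.** Since $s_d(c)\ge1+c$, the critical value of $c$ is at most $1$. On the circle $s_1(c)=2e^{c/2}-1$, so the threshold is $q=\ln(3/2)/(nr)$.

**Remark.** These theorems concern the topology inherited from $M$. They do not exclude additional classes in $\widehat X$. The restriction to $\mathbb Q$ in Theorem 3.1(2) is needed by our proof only when $q<C\log n/D$, since beyond that point $j$ is null-homotopic.

### 3.1 Survival of homology

Let $G$ be any graph on $n$ vertices with maximum degree at most $\Delta$, and let $N\sim G(n,q)$. Consider the long simplices of $X(G\cup N)$ of dimension at least $k$. The *$k$-classes* are the classes of the equivalence relation generated by inclusion among these simplices.

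**Lemma 3.4.** If $\Delta q\le n^{-\varepsilon}$ and $nq^{k+1}\le n^{-\varepsilon}$, then w.h.p. every $k$-class spans fewer than $K$ vertices, where $K=K(k,\varepsilon)$.

*Proof.* Every simplex in a $k$-class has a long $k$-face, which lies in the same class. Start with the vertex set $U$ of one such face. As long as some long $k$-simplex in $U$ has a common neighbor $x\notin U$, add $x$ to $U$. When this stops, $U$ contains the whole class, by induction along chains of inclusions.

We count the sequences that reach $K$ vertices. At each step there are at most $K^{k+1}$ choices for the simplex $\sigma$, and two cases for $x$.

- If $x$ has no $G$-neighbor in $\sigma$, there are at most $n$ choices for $x$, and $k+1$ edges of $N$ are required.
- Otherwise there are at most $(k+1)\Delta$ choices. At least one edge of $N$ is required, because $\sigma$ is long.

Different steps require different edges. The expected number of sequences is thus at most

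$$n^{k+1}\Big(K^{k+1}\big(nq^{k+1}+(k+1)\Delta q\big)\Big)^{K-k-1},$$

which tends to zero for large $K$. ∎

**Lemma 3.5.** Suppose every $k$-class spans at most $K$ vertices. Let $A\subseteq X(G\cup N)$ be the subcomplex of short simplices. Let $f:A\to W$ be null-homotopic on every connected subcomplex with at most $K$ vertices.

(a) If $z\in H_k(A;\Lambda)$ vanishes in $X(G\cup N)$, then $f_*z=0$.

(b) If $W$ is $(k-1)$-connected, then $f$ extends to $X(G\cup N)$.

*Proof.* (a) Write a representative of $z$ as $\partial c$. Split $c=c_0+\sum_{i\ge1}c_i$, where $c_0$ lies in $A$ and $c_i$ lies in the $i$-th class. The long faces of $c_i$ belong to the $i$-th class. Since $\partial c$ has no long faces, neither does $\partial c_i$. So $\partial c_i$ is a cycle in $A$ on at most $K$ vertices, and $f$ kills it.

(b) Extend $f$ over $A'$, the union of $A$ and the $(k-1)$-skeleton. Let $Y$ be the subcomplex generated by one $k$-class. The map $f$ is null-homotopic on $Y\cap A$. The other cells of $Y\cap A'$ have dimension at most $k-1$, so the null-homotopy extends over them. A null-homotopic map on $Y\cap A'$ extends to $Y$. The subcomplexes of different classes meet only in $A'$, so these extensions are compatible. ∎

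**Proof of Theorem 3.1(1).** Condition on the positions. Apply Lemma 3.4 to $G=G^*$, with $\varepsilon/2$ in place of $\varepsilon$. By (1), Lemma 3.5 applies to $f=\psi$. Both claims follow because $j$ maps into $A$, $\widehat X\subseteq X(G^*\cup N)$, and $\psi\circ j\simeq\mathrm{id}$. ∎

### 3.2 Survival of the fundamental group

When $q\gg n^{-1/2}$, every edge lies in many triangles and the $1$-classes are no longer small. A different argument is needed.

Let $G^{(K)}$ be the 2-complex obtained from a graph $G$ by filling every cycle of length at most $K$.

**Proposition 3.6.** There is $K=K(\varepsilon)$ with the following property. Let $G$ be any graph on $n$ vertices with maximum degree at most $\Delta$, where $1\le\Delta\le n$. Suppose

$$q\le n^{-\varepsilon}\min\{1/\Delta,\ n^{-1/3}\}.$$

Then w.h.p. every closed walk in $G$ that is null-homotopic in $X(G\cup N)$ is null-homotopic in $G^{(K)}$.

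This implies Theorem 3.2(1). Indeed, by (1) the restriction of $\psi$ to $G^*$ extends over $(G^*)^{(K)}$. So if $j\circ\gamma$ is null-homotopic in $\widehat X$, then $\gamma\simeq\psi\circ j\circ\gamma$ is null-homotopic in $M$.

We now prove the proposition. By monotonicity we may take $q$ equal to its upper bound, so that $q\ge n^{-2}$. Put $\delta=\varepsilon/12$ and $C_0=12/\delta$.

By Lipton and Tarjan [16], there is $K_0$ with the following property: every planar multigraph with $a$ vertices and maximum degree at most $3$ can be split into components of size at most $K_0$ by deleting at most $a/(4C_0)$ edges. Put

$$K_1=(1+6C_0)K_0,\qquad K=\lceil 9K_1/\delta\rceil.$$

**A potential.** Call the edges of $N\setminus G$ *inserted*. For a vertex set $U$, let $c(U)$ be the number of components of $G[U]$, and let $\ell(U)$ be the number of inserted edges in $U$. Define

$$\varphi(U)=|U|+2c(U)-\ell(U).$$

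We claim that w.h.p.

$$\varphi(U)\ge\delta|U|\qquad\text{whenever }|U|\le K.\tag{2}$$

There are $O(n^c\Delta^{v-c})$ sets with $v$ vertices and $c$ components. The expected number of them with at least $(1-\delta)(v+2c)$ inserted edges is at most a constant times

$$(nq^3)^c(\Delta q)^{v-c}\,q^{-\delta(v+2c)}\le n^{-\varepsilon v}n^{6\delta v}=n^{-\varepsilon v/2}.$$

This proves (2). The rest of the proof is deterministic.

Start with the partition into single vertices, each of which has $\varphi=3$. Whenever a union $U$ of two or more parts has $|U|\le K$ and $\varphi(U)\le3$, merge those parts. At the end every part $P$ has $\varphi(P)\le3$, so $|P|\le3/\delta$ by (2). Moreover,

$$\varphi(U)\ge4\quad\text{if $U$ is a union of two or more parts and }|U|\le K.\tag{3}$$

The components of $G[P]$ are the *blocks* of $P$. An inserted edge is *outer* if its ends lie in different parts. A triangle of $G\cup N$ is *outer* if it contains an outer edge.

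**An auxiliary complex.** For each part $P$, add to $G^{(K)}$ a new vertex $o_P$. Join it by an edge, called a *spoke*, to a chosen root in each block of $P$. Add all outer edges as well, and call the result $B$. Only vertices and edges were added, so a loop in $G^{(K)}$ that is null-homotopic in $B$ is null-homotopic in $G^{(K)}$.

Map $G\cup N$ to $B$ as follows. Edges of $G$ and outer edges map to themselves. An inserted edge $uv$ inside $P$ maps to a path that runs from $u$ to its root within its block, then through $o_P$ to the root of $v$, and then to $v$ within its block.

Every triangle that is not outer becomes null-homotopic in $B$. There are three cases.

- It meets three parts. Then it is a triangle of $G$.
- It lies in one part. Then its image lies in a star of blocks, and every cycle in a block has been filled.
- It has vertices $u,v\in P$ and $x\in P'\ne P$. Then $ux,vx\in G$. If $u$ and $v$ were in different blocks, we would have $\varphi(P\cup P')\le3+3-4$, contrary to (3). So the spokes, if any, cancel, leaving a closed walk in $G$ on at most $K$ vertices.

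For a set $T$ of outer triangles, let $B_T$ be $B$ with a 2-cell attached along the image of each triangle in $T$. Let $\mathcal B$ be this complex when $T$ contains all outer triangles. The map above extends to a map from the 2-skeleton of $X(G\cup N)$ to $\mathcal B$.

**Small sets of triangles.** Let $E(T)$ be the set of outer edges of triangles in $T$. Let $\deg_T(e)$ count the triangles of $T$ containing $e$, and put

$$L(T)=\sum_{e\in E(T)}\big(2-\deg_T(e)\big).$$

Call $T$ *independent* if the boundaries of its triangles, with all non-outer edges discarded, are linearly independent over $\mathbb Q$.

**Lemma 3.7.** Let $|T|\le K_1$.

(a) If $T$ is independent, then $L(T)\ge|T|/C_0$.

(b) If $T$ is a minimal dependent set and $\sigma\in T$, then the boundary of $\sigma$ is null-homotopic in $B_{T\setminus\{\sigma\}}$.

*Proof.* We may assume that $T$ is nonempty and connected through shared outer edges. In (a) this is because $L$ is additive over such components, and in (b) it follows from minimality.

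Let $U$ be the union of the $m$ parts that meet $T$. Then $m\ge2$ and $|U|\le K$. Take the graph formed by the blocks of these parts and the $G$-edges of the triangles in $T$. Call its components *clusters*.

Let $Y$ be the connected complex made of the clusters, the spokes of these parts, the edges $E(T)$ and the cells $T$, with each cluster contracted to a point.

Let $g$ be the number of blocks minus the number of clusters. Each $G$-edge causes at most one merger, so

$$g\le3|T|-\sum_{e\in E(T)}\deg_T(e).$$

Counting cells of $Y$, and summing $\varphi(P)\le3$ over the parts, we get

$$\chi(Y)=m-g-|E(T)|+|T|,\qquad \varphi(U)\le3m-2g-|E(T)|.$$

These three relations give

$$\varphi(U)\le3\chi(Y)+L(T).\tag{4}$$

(a) Independence gives $H_2(Y;\mathbb Q)=0$, so $\chi(Y)\le1$. By (2)–(4),

$$L(T)\ge\varphi(U)-3\ge\varphi(U)/4\ge\delta|U|/4.$$

Also $|T|\le|E(T)|\le\ell(U)\le3|U|$, by independence and (2). Hence $L(T)\ge\delta|T|/12$.

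(b) By minimality, every edge of $E(T)$ has degree at least two, so $L(T)\le0$. Then (3) and (4) force $\chi(Y)\ge2$.

Let $Y'$ be $Y$ without the open cell $\sigma$. By (a), every nonempty subset of $T\setminus\{\sigma\}$ has an outer edge of degree one. So $Y'$ collapses to a connected graph with Euler characteristic at least $1$, which is a tree.

In $B$ all cycles of each cluster are filled, and contracting disjoint simply connected subcomplexes does not change $\pi_1$. Thus the boundary of $\sigma$ lies in a simply connected subcomplex of $B_{T\setminus\{\sigma\}}$. ∎

**Isoperimetry.** We use van Kampen diagrams [17]. The *area* of a diagram is the number of its faces that map to outer triangles. For a closed walk $w$, let $\|w\|$ count its traversals of outer edges. If $w$ is null-homotopic in $\mathcal B$, let $\operatorname{Area}(w)$ be the least area of a diagram for $w$.

**Lemma 3.8.** If $|T|\le K_1$ and $w$ is null-homotopic in $B_T$, then $\operatorname{Area}(w)\le C_0\|w\|$.

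*Proof.* By Lemma 3.7(b), we can remove triangles from $T$ until it is independent, without changing $\pi_1(B_T)$. Take a diagram of least area for $w$ in the resulting complex. Let $a(\sigma)$ be the number of faces that map to $\sigma$.

An outer edge occurs at most once on the boundary of a 2-cell. Two faces with the same label that share an outer edge would therefore be mirror images, and could be cancelled. So for each outer edge $e$ of a triangle $\sigma$,

$$a(\sigma)\le\sum_{\sigma'\ne\sigma,\ \sigma'\ni e}a(\sigma')+\#\{\text{traversals of $e$ by }w\}.$$

Put $T_i=\{\sigma:a(\sigma)\ge i\}$. By Lemma 3.7(a), the area of the diagram is

$$\sum_{i\ge1}|T_i|\le C_0\sum_{i\ge1}L(T_i)=C_0\sum_e\Big(2\max_{\sigma\ni e}a(\sigma)-\sum_{\sigma\ni e}a(\sigma)\Big)\le C_0\|w\|.\qquad∎$$

**Lemma 3.9.** If $w$ is null-homotopic in $\mathcal B$, then $\operatorname{Area}(w)\le2C_0\|w\|$.

*Proof.* We use induction on $a=\operatorname{Area}(w)$. The case $a=0$ is trivial.

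Take a diagram of area $a$. Each of its subdiagrams has least area for its own boundary. The outer triangles of the diagram, joined when they share an outer edge, form a planar multigraph of maximum degree at most $3$. Delete at most $a/(4C_0)$ of its edges to leave components of size at most $K_0$.

Let $\Sigma$ be one component. Let $b(\Sigma)\le3K_0$ count the sides of its faces that are outer edges not shared with another face of $\Sigma$. The open faces of $\Sigma$ and the open outer edges between them form a connected open planar set.

The bounded components of the complement of this set are subdiagrams, which we call *holes*. Each has area less than $a$, and their boundaries together traverse at most $b(\Sigma)$ outer edges. By induction their total area is at most $6C_0K_0$.

So $\Sigma$ with its holes filled is a disc of area at most $K_1$. Its boundary walk traverses at most $b(\Sigma)$ outer edges. Lemma 3.8 and minimality now give $|\Sigma|\le C_0b(\Sigma)$.

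Each side counted by $b(\Sigma)$ lies on the boundary of the diagram or corresponds to a deleted edge. Summing over components,

$$a\le C_0\Big(\|w\|+2\cdot\frac{a}{4C_0}\Big),$$

and so $a\le2C_0\|w\|$. ∎

**Proof of Proposition 3.6.** Let $w$ be a closed walk in $G$ that is null-homotopic in $X(G\cup N)$. Then it is null-homotopic in $\mathcal B$, and $\|w\|=0$. By Lemma 3.9 it has area zero. So it is null-homotopic in $B$, and hence in $G^{(K)}$. ∎

### 3.3 Destruction

If $q\ge C\log n/D$, then $j$ is null-homotopic by Lemma 2.2. It remains to treat the terms $n^{-1/(k+1)}$.

Let $\lambda_2$ denote the second smallest eigenvalue of the normalized Laplacian of a graph. We use two published criteria.

- *Garland's criterion* [3]. Let $i\ge1$. Suppose that in a finite pure $(i+1)$-complex, the link of every $(i-1)$-face has $\lambda_2>i/(i+1)$. Then the $i$-th rational homology vanishes.
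- *Żuk's criterion* [22]. If every vertex link of a finite connected pure 2-complex has $\lambda_2>1/2$, then its fundamental group has property (T).

Kahle [11] applied Garland's criterion to $G(n,q)$. Adding edges to a graph can create homology, so we need a version that holds for all supergraphs. We obtain it by the "bad simplex" filtration; see [8].

**Lemma 3.10.** Let $N\sim G(n,q)$ with $nq^{k+1}\ge C\log n$. Then w.h.p. every graph $F\supseteq N$ on the same vertices has $H_k(X(F);\mathbb Q)=0$.

*Proof.* For a vertex set $\sigma$, let $N_\sigma$ be the graph induced by $N$ on the common $N$-neighbors of $\sigma$. W.h.p. the following hold:

(i) $N_\sigma$ is nonempty whenever $|\sigma|\le k+1$;

(ii) $\lambda_2(N_\sigma)>k/(k+1)$ whenever $|\sigma|=k$.

Statement (i) is a union bound. For (ii), reveal the pairs meeting $\sigma$. Then $N_\sigma\sim G(m,q)$, and $mq\ge(C/2)\log n$ except with probability $o(n^{-k})$.

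Fix a small $\eta>0$ and use the Chernoff and matrix Bernstein inequalities [21]. Except with probability $o(n^{-k})$, all degrees in $N_\sigma$ are at least $(1-\eta)mq$, and its adjacency matrix is within $\eta mq$ of its mean in operator norm. The mean is negative semidefinite on the vectors orthogonal to the constants. So the min-max principle gives $\lambda_2\ge1-\eta/(1-\eta)$, proving (ii).

It follows that

$$\tilde H_{k-|\sigma|}\big(X(N_\sigma);\mathbb Q\big)=0\qquad\text{for }0\le|\sigma|\le k+1.\tag{5}$$

For $|\sigma|=k+1$ this is (i), and for $|\sigma|=k$ it follows from (ii). In the other cases, apply Garland's criterion to the $(k-|\sigma|+1)$-skeleton, which is pure by (i).

For a clique $\rho$ of $F$, let $b(\rho)$ be the set of endpoints of its edges outside $N$. The cliques with $|b(\rho)|\le s$ form a subcomplex $X_s$, and $X_0=X(N)$. If $b(\rho)=\sigma$, then $\rho\setminus\sigma$ can be any clique of $N_\sigma$, including the empty one. Removing a vertex of $\sigma$ lowers $|b|$. Hence, with rational coefficients,

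$$H_k(X_s,X_{s-1})=\bigoplus_{|\sigma|=s,\ b(\sigma)=\sigma}\tilde H_{k-s}\big(X(N_\sigma)\big)=0.$$

Since $H_k(X_0)=0$ by (5), induction on $s$ finishes the proof. ∎

Applying this to $N'\subseteq\widehat G$ completes the proof of Theorem 3.1(2).

For Theorem 3.2, suppose $q\ge Cn^{-1/2}\log n$. By (i) with $k=1$, the ends of every edge of $\widehat G$ have a common neighbor in $N'$. Each edge is therefore homotopic to a path in $N'$, and $\pi_1(X(N'))\to\pi_1(\widehat X)$ is onto.

By (ii) and Żuk's criterion, $\pi_1(X(N'))$ has property (T), which passes to quotients. This proves part 3. If $q\ge Cn^{-1/3}\log n$, then $X(N')$ is simply connected w.h.p. [10]. This completes part 2. ∎

### 3.4 The exact threshold on the torus

Here $\widehat G=G^*\cup N$. Fix a small $\eta>0$ and tile the torus by cubes of side $a=(1+o(1))\eta r$. W.h.p. each cube contains $(1\pm\eta)na^d$ vertices. We condition on positions with this property.

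**Proof of Theorem 3.3(1).** Note that $c<1$. Keep a given vertex $u$, and keep every other vertex independently with probability $q$. Let $\xi_u$ count the other vertices in the component of $u$ in the induced subgraph of $G^*$.

The numbers of kept vertices in the cubes are dominated by independent Poisson variables of mean $(1+2\eta)qna^d$. Move these points to uniform positions in their cubes, and enlarge the radius by $2\sqrt d\,a$. This gives a Poisson geometric graph of mean degree $c'=c+O(\eta)<1$.

Its cluster is dominated by a subcritical Poisson branching process. It agrees with the cluster in $\mathbb R^d$ unless it has $\Omega(1/r)$ vertices. Also $s_d(c')\to s_d(c)$ as $\eta\to0$, by dominated convergence. So for small $\eta$, all the $\xi_u$ are dominated by a variable with an exponential tail and mean less than $1$, uniformly in $n$.

Say that edges $uv,u'v\in N$ are *linked* if $uu'\in G^*$. Call the components of this relation *strands*. We explore a strand by tasks.

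The task $(v;u)$ searches the component of $u$ among the $N$-neighbors of $v$, using only unexamined pairs. Each edge $u'v$ it finds creates the task $(u';v)$. The initial edge creates two tasks. Both ends of every discovered edge are eventually searched, so this finds the whole strand.

Given the past, a task creates stochastically at most $\xi_u$ new tasks. By the exponential tail bound and a union bound, w.h.p. every strand has $O(\log n)$ edges.

Now merge strands that contain edges of a common triangle of $N$. Suppose a merged family has more than $2t$ strands. Then, starting from one strand, we can find $t$ successive triangles, each with an edge in the strands explored so far and an edge outside them. After each triangle we explore the strands of its edges.

The exploration reveals no edge of $N$ outside the explored strands. If these have $m=O(t\log n)$ edges, the conditional expected number of choices for the next triangle is at most

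$$mnq^2+m^2q\le n^{-\varepsilon}.$$

So the expected number of such sequences with all strands of size $O(\log n)$ is at most $n^{2-\varepsilon t}$. Taking $t>2/\varepsilon$, we see that w.h.p. every family spans $O(\log n)$ vertices.

A long simplex contains two vertices with no common $G^*$-neighbor, joined by an edge of $N$. Its $N$-edges therefore form a connected spanning graph, and they all belong to one family. Hence every $1$-class spans $O(\log n)$ vertices. Since $r\log n\to0$, (1) and Lemma 3.5(b) extend $\psi$ from the short simplices to $\widehat X$. ∎

**Proof of Theorem 3.3(2).** Consider site percolation on $\mathbb Z^d$ in which the origin is open and every other site is open with probability

$$1-\exp\big(-(1-3\eta)c\eta^d/\omega_d\big).$$

Join sites at distance at most $1/\eta-\sqrt d-1$. Points in the corresponding cubes are then adjacent in $G^*$. Let $\mathcal C$ be the component of the origin within $[-R,R]^d$, with the origin removed.

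By Fatou's lemma, we can choose $\eta$ small and $R$ large so that $\lambda=\mathbb E|\mathcal C|>1$. Let $S_m$ be the random walk with step law $\mathbb P(x\in\mathcal C)/\lambda$. It is symmetric, irreducible and aperiodic. By the local limit theorem there is $m$ such that

$$\lambda^{2m}\,\mathbb P(S_m=e)\,\mathbb P(S_m=0)\ge2\tag{6}$$

for every coordinate vector $e$.

A *particle* is an ordered edge $(u,v)$ of $N$. To let it reproduce, examine the pairs $ux$ for unused vertices $x$ in the cubes near $v$. Call a cube open if it contains an $N$-neighbor of $u$, thinning so that this has exactly the probability above. This produces a copy of $\mathcal C$ centered at the cube of $v$. Choose one neighbor $v'$ in each of its cubes and mark it used. The children are the particles $(v',u)$.

A parent is joined to each child by a strip of triangles with apex $u$ and bases in $G^*$. No pair is examined twice. So different particles reproduce independently, as long as only $o(D)$ vertices have been used.

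The two ends of a particle move in alternate generations. Suppose we have $\lceil\log^2n\rceil$ particles in one pair of cubes. After $2m$ generations, keep the descendants whose first cube has moved by $e$ and whose second cube has not moved. By (6) and Hoeffding's inequality, there are at least $\lceil\log^2n\rceil$ of them, except with probability $e^{-\Omega(\log^2n)}$. Discard the excess.

Start with particles having both ends in one cube. W.h.p. these can be found by examining the pairs at $O(\log^2n)$ vertices, which serve as the second ends. Repeat the step above $1/a$ times. The number of vertices used is $O(r^{-1}\log^2n)=o(D)$.

We obtain a strip of triangles whose first and last edges lie in one cube, and hence in $G^*$. One side of the strip winds once around the torus in direction $e$. The other stays in a ball of radius $O(r)$. The boundary of the strip is a closed walk in $G^*$ that represents $e$ and is null-homotopic in $\widehat X$.

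Finally, $\psi$ induces an isomorphism $\pi_1(X(G^*))\to\pi_1(M)$. Surjectivity follows from Lemma 2.2. For injectivity, note that $V$ is $r/100$-dense when $\eta$ is small. Each edge can be replaced by a fine path along it, within the star of a vertex near its midpoint. A finely triangulated null-homotopy in $M$ can then be moved to nearest sample points.

Thus the $d$ generators of $\pi_1(X(G^*))$ all die in $\widehat X$. ∎

## 4 Recover the topology by clique filtering

The clique filter of [12] removes the thresholds $n^{-1/(k+1)}$ in all degrees at once. With a fixed parameter, it cannot remove the threshold $1/D$.

**Theorem 4.1.** Suppose Assumption A holds.

1. For every $\varepsilon>0$ there is $\tau$ such that, if $q\le n^{-\varepsilon}/D$, then w.h.p. $j:M\to X(\tilde G_\tau)$ has a left homotopy inverse.
2. For every fixed $\tau$ there is $C$ such that, if $q\ge C\log n/D$, then w.h.p. $j:M\to X(\tilde G_\tau)$ is null-homotopic.

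*Proof.* Part 2 is contained in Lemma 2.2. Part 1 rests on a version of the bound for bad edges in [12], which we prove directly.

Order the vertices of a long $\tau$-clique so that the first two form a long pair. Put $i_0=\lceil1/\varepsilon\rceil+2$, and consider the $i$-th vertex for $i>i_0$. If it is $G^*$-adjacent to an earlier vertex, there are $O(D)$ choices, and an inserted edge to the first pair is required. Otherwise there are at most $n$ choices, and $i-1$ inserted edges are required.

Each such vertex contributes a factor $O(Dq+nq^{i-1})=O(n^{-\varepsilon})$. The expected number of long $\tau$-cliques is therefore $O(n^{i_0-\varepsilon(\tau-i_0)})$, which tends to zero for large $\tau$.

So w.h.p. every edge of $\tilde G_\tau$ is short. Then $\psi$ is defined on all of $X(\tilde G_\tau)$, and $\psi\circ j\simeq\mathrm{id}$. ∎
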